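\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{assum}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A Randomized Diagonal Secant Method and the Evaluation Complexity of Nearly Separable Nonconvex Multiobjective Optimization Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Diagonal quasi-Newton methods for nonconvex multiobjective optimization are meant to exploit curvature that is concentrated on the diagonal. Their known worst-case bounds, however, are no better than the $O(L\Delta/\eps^2)$ evaluations of steepest descent, where $L$ is a Lipschitz constant of the gradients and $\Delta$ bounds the initial gap of every objective. We show how much can be gained when each objective is a separable function plus a coupling term whose gradient is $\ell$-Lipschitz in the maximum norm, with $\ell\le L$. The splitting is unknown to the method, and no convexity is assumed.

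Up to logarithmic factors, the randomized complexity of finding an $\eps$-Pareto critical point in high dimension is $\ell\Delta/\eps^2+\sqrt{L\Delta}/\eps$. Thus only the coupling is paid for at the rate $\eps^{-2}$. If the point must also be no worse than the starting point in every objective, a randomized diagonal secant method needs $\widetilde O(\ell\Delta/\eps^2+(L\Delta/\eps^2)^{2/3})$ Jacobians. For two or more objectives in high dimension, this is optimal up to logarithms among methods that use only gradients. When $\eps^2\le\ell^3\Delta/L^2$, it is also optimal up to logarithms among methods that use function values. For exactly separable objectives, one batch of $\widetilde O((LD^2/\zeta)^{2/3})$ Jacobians determines the entire Pareto front over a ball of radius $D$ to accuracy $\zeta$. This exponent is sharp in high dimension, even with function values.
\end{abstract}

\noindent\textbf{Keywords:} Nonconvex multiobjective optimization; diagonal Hessian approximation; secant method; randomized algorithm; evaluation complexity; lower bounds

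\section{Introduction}

We study the unconstrained problem
\begin{equation}\tag{MOP}\label{MOP}
\min_{x\in\R^n} f(x)=(f_1(x),\dots,f_m(x))^\top,
\end{equation}
where every $f_i$ is continuously differentiable and possibly nonconvex. The objectives are black boxes. The cost of a method is the number of points at which it evaluates them.

The basic method for \eqref{MOP} is the steepest descent method of Fliege and Svaiter \cite{FS}. Fliege et al.\ \cite{FVV} showed that it reaches an $\eps$-Pareto critical point in $O(L\Delta/\eps^2)$ iterations when the gradients are $L$-Lipschitz and the initial gaps are at most $\Delta$. De Santis et al.\ \cite{DEP} obtained the same order in $\eps$ with an adaptive method that uses no function values. By a theorem of Carmon et al.\ \cite{CDHS}, this order cannot be improved on general problems in high dimension. Cartis et al.\ \cite{CGT} showed that steepest descent can be essentially this slow even in one variable, where the Hessian is trivially diagonal.

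Diagonal quasi-Newton methods try to do better by estimating the curvature of each coordinate. Park et al.\ \cite{Park} introduced a diagonal Barzilai--Borwein metric for a single objective. Liu et al.\ \cite{Liu} built on it to obtain the BB-DQN method for nonconvex \eqref{MOP}, which is the starting point of this paper. BB-DQN shares one diagonal matrix among the objectives. Its entries are safeguarded versions of
\[
\alpha_j^k=\frac{s_j^ky_j^k+\mu\alpha_j^{k-1}}{(s_j^k)^2+\mu},
\]
where $s^k$ is the last step and $y^k$ is the aggregated gradient difference. Assuming that these entries stay in a fixed interval $[a,b]\subset(0,\infty)$, Liu et al.\ proved global convergence. They also reported large savings in high dimension.

For a single strongly convex objective, Kunstner et al.\ \cite{KPSH} matched the rate of the best diagonal preconditioner up to a factor $\sqrt{2n}$. Error bounds for diagonal secant updates with positive definite Hessians appear in \cite{DiagErr}. The proximal gradient method of Tanabe et al.\ \cite{TFY} can absorb a separable term, provided that this term is convex and is given explicitly.

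The work closest to ours is that of Chewi et al.\ \cite{CBS}, on one nonconvex function of one variable. With derivatives alone, they found that the complexity is of order $\eps^{-2}$ for deterministic methods and $\eps^{-1}$ for randomized methods. With function values it is logarithmic. Polynomial gains from randomization on cubes of fixed dimension were recently established in \cite{FixedDim}.

These results leave two gaps for large nonconvex problems.
\begin{itemize}
\item[(i)] The decrease guaranteed in \cite{Liu} is proportional to $a/(bL)$. It gives no advantage over steepest descent, even if every Hessian is exactly diagonal.
\item[(ii)] The univariate theory does not cover coupled variables. Nor does it cover the requirement that no objective increase, which ties the coordinates together even for separable objectives.
\end{itemize}
We therefore ask the following question.

\medskip
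\emph{If most of the curvature of a nonconvex multiobjective problem is diagonal, how many evaluations can a black-box method save?}
\medskip

We address it for objectives of the form
\[
f_i(x)=\sum_{j=1}^n p_{ij}(x_j)+q_i(x),\qquad
\|\nabla q_i(x)-\nabla q_i(y)\|_\infty\le\ell\|x-y\|_\infty,
\]
where $0\le\ell\le L$ and the splitting is unknown. For twice differentiable $q_i$, the condition says that the absolute row sums of $\nabla^2q_i$ are at most $\ell$. Write
\[
N_L=\frac{L\Delta}{\eps^2},\qquad N_\ell=\frac{\ell\Delta}{\eps^2}.
\]
We propose a randomized diagonal secant (RDS) method and prove the following results. The upper bounds hold with high probability and depend on $m$ and $n$ only through logarithms, which $\widetilde O$ hides.

\begin{itemize}
\item An $\eps$-Pareto critical point can be found with $\widetilde O(N_\ell+N_L^{1/2})$ Jacobians. In high dimension, every randomized first-order method needs $\Omega(N_\ell+N_L^{1/2})$ evaluations, even with function values (Theorems \ref{thm:main} and \ref{thm:low1}).

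\item An $\eps$-Pareto critical point that is no worse than the starting point in any objective can be found with $\widetilde O(N_\ell+N_L^{2/3})$ Jacobians. For $m,n\ge2$, methods that use only gradients cannot avoid the term $N_L^{2/3}$ (Theorems \ref{thm:main} and \ref{thm:low2}). For such methods on separable problems, the optimal order is thus $\eps^{-1}$ for one objective and $\eps^{-4/3}$ for several, up to logarithms.

\item If $\ell=0$, one batch of $\widetilde O((LD^2/\zeta)^{2/3})$ Jacobians determines the global Pareto front over a ball of radius $D$ to accuracy $\zeta$. In high dimension, finding even one point of this accuracy costs as much, up to logarithms, and function values do not change this (Theorems \ref{thm:front} and \ref{thm:low3}).
\end{itemize}

The method rests on three observations. First, Jacobians along the single line through $x^0$ in the direction $(1,\dots,1)$ identify the separable parts, up to terms of curvature $O(\ell)$. Second, sampling this line at random gives a model with accurate \emph{values}, although its gradients may be wrong by much more than $\eps$. Third, for any weights, each aggregated partial derivative of the model is \emph{attained} nearby by the true separable part. A critical point of the model can therefore be repaired coordinate by coordinate.

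Several tools are borrowed. The sampling is the stratified quadrature of Haber \cite{Haber}, whose optimal order goes back to Bakhvalov \cite{Bakh}. Reusing the gradient of the smoother term over many cheap steps is the idea of Lan's gradient sliding \cite{Lan}. Our hard instances adapt the hidden bump of \cite{CBS}, the chain of \cite{CDHS} and the random signs of \cite{Bakh}.

Section \ref{sec:pre} fixes notation and definitions. Section \ref{sec:model} recalls the steepest descent direction and constructs the diagonal secant model. Section \ref{sec:rds} presents and analyzes the RDS method. Section \ref{sec:low} proves the lower bounds, and Section \ref{sec:con} states what remains open.

\section{Preliminaries}\label{sec:pre}

Let $[m]=\{1,\dots,m\}$, let $\mathcal S_m$ be the unit simplex in $\R^m$, and let $\one$ be the all-ones vector. Vector inequalities are componentwise, and $\|\cdot\|$ is the Euclidean norm. Superscripts number points and subscripts number coordinates. For $\lambda\in\mathcal S_m$ we write $f_\lambda=\sum_i\lambda_if_i$, and likewise for other families indexed by $i$. A function is \emph{separable} if it is a sum of functions of one coordinate each. After translations, the starting point is $x^0=0$ and $f(x^0)=0$. The level set is
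\[
\mathcal L=\{x\in\R^n: f(x)\le f(x^0)\}.
\]

\begin{definition}
A point $x$ is \emph{$\eps$-Pareto critical} if $\|\nabla f_\lambda(x)\|\le\eps$ for some $\lambda\in\mathcal S_m$.
\end{definition}

\begin{definition}
Let $\mathcal B\subset\R^n$ and $\zeta>0$. A point $y\in\mathcal B$ is \emph{$\zeta$-optimal} in $\mathcal B$ if no $x\in\mathcal B$ has $f_i(x)<f_i(y)-\zeta$ for all $i$. A \emph{$\zeta$-front} of $\mathcal B$ is a set $\mathcal P$ of $\zeta$-optimal points such that, for every $x\in\mathcal B$, some $y\in\mathcal P$ has $f(y)\le f(x)+\zeta\one$.
\end{definition}

\begin{definition}
A \emph{first-order method} with budget $T$ selects at most $T$ points, adaptively and possibly at random. At each point it receives the values and gradients of all objectives, and at the end it returns an output. A \emph{gradient-only method} receives only the gradients.
\end{definition}

\begin{lemma}\label{lem:basic}
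Let $\phi:\R^n\to\R$ be continuously differentiable.
\begin{itemize}
\item[(i)] If $\nabla\phi$ is $L$-Lipschitz, then $\phi(x+d)\le\phi(x)+\nabla\phi(x)^\top d+\frac L2\|d\|^2$ and $\|\nabla\phi(x)\|^2\le2L(\phi(x)-\inf\phi)$.
\item[(ii)] If $\nabla\phi$ is $\ell$-Lipschitz in the maximum norm, then it is $\ell$-Lipschitz in the Euclidean norm.
\end{itemize}
\end{lemma}

\begin{proof}
Part (i) is the descent lemma, followed by the choice $d=-\nabla\phi(x)/L$. For (ii), mollification preserves the hypothesis. The Hessian of a mollification is symmetric with absolute row sums at most $\ell$, so its spectral norm is at most $\ell$. Now let the mollification radius tend to zero.
\end{proof}

\section{Descent Directions and Diagonal Secant Models}\label{sec:model}

Given $v_1,\dots,v_m\in\R^n$, let
\begin{equation}\label{eq:dual}
\lambda\in\operatorname*{argmin}_{\lambda\in\mathcal S_m}\Big\|\sum_i\lambda_iv_i\Big\|,\qquad d=-\sum_i\lambda_iv_i .
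\end{equation}
Since $-d$ is the projection of the origin onto the convex hull of the $v_i$,
\begin{equation}\label{eq:proj}
v_i^\top d\le-\|d\|^2,\qquad i\in[m].
\end{equation}
For $v_i=\nabla f_i(x)$, the vector $d$ is the steepest descent direction of \cite{FS}. We shall take the $v_i$ from a model. Define
\begin{equation}\label{eq:split}
g_{ij}(t)=\partial_jf_i(t\one),\qquad
s_i(x)=\sum_{j=1}^n\int_0^{x_j}g_{ij}(t)\,dt,\qquad r_i=f_i-s_i .
\end{equation}
The function $s_i$ is separable, $r_i(0)=0$ and $\nabla r_i(0)=0$. One Jacobian at $t\one$ gives all $mn$ numbers $g_{ij}(t)$.

Fix $\eta\in(0,1]$ and $0<h\le R$. Put $\vartheta=h/\sqrt n$ and $w(t)=\eta(\vartheta+|t|)$. The \emph{knots} are
\[
t_l=\vartheta\big((1+\eta)^l-1\big),\qquad t_{-l}=-t_l,\qquad l\ge0,
\]
so that $t_{l+1}-t_l=w(t_l)$ for $l\ge0$. Let $K$ be the least index with $t_K\ge R$. Then
\begin{equation}\label{eq:K}
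K\le1+\frac2\eta\log\Big(1+\frac{R\sqrt n}{h}\Big).
\end{equation}
The \emph{cell} of $t_l$ is $I_l=[(t_{l-1}+t_l)/2,\,(t_l+t_{l+1})/2]$. Set $\tau_{j0}=0$. Independently for $0<|l|\le K$, choose \emph{nodes} $\tau_{jl}\in I_l$ by one of two rules.
\begin{itemize}
\item \emph{Uniform rule.} Draw one uniform point of $I_l$ and use it as $\tau_{jl}$ for every $j$.
\item \emph{Pessimistic rule, for $m=1$ only.} Draw two independent uniform points of $I_l$. For each $j$, let $\tau_{jl}$ be the one at which $g_{1j}$ is larger if $l>0$, and the one at which it is smaller if $l<0$.
\end{itemize}
Either rule uses at most $4K+1$ Jacobians. The nodes never depend on $i$.

Let $\tilde g_{ij}$ be the piecewise linear function with $\tilde g_{ij}(t_l)=g_{ij}(\tau_{jl})$ for $|l|\le K$, extended by constants. The \emph{diagonal secant model} is
\[
\tilde s_i(x)=\sum_{j=1}^n\int_0^{x_j}\tilde g_{ij}(t)\,dt .
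\]
Between knots its Hessian is diagonal, with entries
\[
\frac{g_{ij}(\tau_{j,l+1})-g_{ij}(\tau_{jl})}{t_{l+1}-t_l}.
\]
These are componentwise secant quotients. The gradients are taken at random nodes, while the denominators are deterministic.

For $\|x\|\le R$, choose $l_j\in\{-K,\dots,K-1\}$ with $x_j\in[t_{l_j},t_{l_j+1}]$, and put
\[
x^-=(\tau_{j,l_j})_{j\in[n]},\qquad x^+=(\tau_{j,l_j+1})_{j\in[n]} .
\]

\begin{proposition}\label{prop:grid}
We have $0\le\tau_{j,l+1}-\tau_{jl}\le3(t_{l+1}-t_l)$. If $\|x\|\le R$ and $x^-\le y\le x^+$, then $|y_j-x_j|\le2w(x_j)$ for all $j$, and hence
\[
\|y-x\|\le2\eta(h+\|x\|).
\]
\end{proposition}

\begin{proof}
By symmetry let $l\ge0$. Then $|\tau_{jl}-t_l|\le w(t_l)/2$ and $|\tau_{j,l+1}-t_{l+1}|\le w(t_{l+1})/2\le w(t_l)$. This gives the first claim. It also shows that both nodes are within $2w(t_l)\le2w(t)$ of every $t\in[t_l,t_{l+1}]$. Finally, $\|(\vartheta+|x_j|)_j\|\le h+\|x\|$.
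\end{proof}

\section{RDS: Randomized Diagonal Secant Method for Nonconvex Multiobjective Optimization Problems}\label{sec:rds}

The method builds the model once and descends on it, refreshing the gradients of the remainders $r_i$ only occasionally. It then converts the last iterate into an approximate critical point of \eqref{MOP}.

\begin{algorithm}[H]
\caption{RDS: Randomized Diagonal Secant Method}\label{alg}
\begin{algorithmic}[1]
\Require $L,\Delta,\eps>0$, $\ell\in[0,L]$, $\eta\in(0,1]$, a sampling rule, $x^0=0$.
\State If $x^0$ is $\eps$-Pareto critical, return $x^0$.
\State Set $h=\eps/(44L)$, $R=9\Delta/\eps$ and $B=\lceil96L\eta R/\eps\rceil$. Build $\tilde s_1,\dots,\tilde s_m$.
\State Set $k=0$, $a=0$ and $b_i=0$ for $i\in[m]$.
\State If $\ell\|x^k-a\|>\eps/32$, set $a=x^k$, evaluate the Jacobian at $a^-$, and set
\[
b_i=\nabla f_i(a^-)-\big(g_{ij}(a_j^-)\big)_{j\in[n]},\qquad i\in[m].
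\]
\State Compute $\lambda$ and $d^k$ from \eqref{eq:dual} with $v_i=\nabla\tilde s_i(x^k)+b_i$. If $\|d^k\|\le\eps/2$, go to Step 8.
\State If $(k+1)h>R$, stop with failure.
\State Set $x^{k+1}=x^k+h\,d^k/\|d^k\|$ and $k\g  ets k+1$. Go to Step 4.
\State With $x=x^k$, evaluate the Jacobian at $y^\nu=x^-+\frac\nu B(x^+-x^-)$ for $\nu=0,\dots,B$.
\State For each $j$, choose $\nu_j$ minimizing $|\partial_jf_\lambda(y^\nu)|$. Return $\hat x=(y_j^{\nu_j})_{j\in[n]}$.
\end{algorithmic}
\end{algorithm}

\begin{remark}
In \textbf{Step 4}, each $a_j^-$ is a node, so $g_{ij}(a_j^-)$ is already stored and $b_i=\nabla r_i(a^-)$ exactly. \textbf{Steps 5--7} need no evaluation. \textbf{Steps 8--9} form a line search in which every coordinate chooses its own step. No function value is used. The method stores $O(K)$ Jacobians and solves $O(N_L)$ problems \eqref{eq:dual}. It therefore saves evaluations, but not storage or subproblems.
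\end{remark}

\begin{assum}\label{a1}
Every $\nabla f_i$ is $L$-Lipschitz on $\R^n$.
\end{assum}

\begin{assum}\label{a2}
For every $i$, $f_i=p_i+q_i$, where $p_i$ is separable and $\nabla q_i$ is $\ell$-Lipschitz in the maximum norm. Here $0\le\ell\le L$.
\end{assum}

\begin{assum}\label{a3}
For every $i$, $f_i(x^0)-\inf f_i\le\Delta$.
\end{assum}

We first show that the observable splitting \eqref{eq:split} is as good as the unknown one, up to constants.

\begin{proposition}\label{prop:split}
Suppose that Assumptions \ref{a1} and \ref{a2} hold. Then $g_{ij}$ is $3L$-Lipschitz, $\nabla r_i$ is $2\ell$-Lipschitz, and $\nabla\tilde s_i$ is $9L$-Lipschitz.
\end{proposition}

\begin{proof}
Write $p_i(x)=\sum_jp_{ij}(x_j)$. By Lemma \ref{lem:basic}(ii), $\nabla q_i$ is $\ell$-Lipschitz in the Euclidean norm, so $p_{ij}'$ is $(L+\ell)$-Lipschitz. By Assumption \ref{a2}, $t\mapsto\partial_jq_i(t\one)$ is $\ell$-Lipschitz. The first two claims follow from
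\[
g_{ij}(t)=p_{ij}'(t)+\partial_jq_i(t\one),\qquad
\partial_jr_i(x)=\partial_jq_i(x)-\partial_jq_i(x_j\one).
\]
The third follows from the first and Proposition \ref{prop:grid}.
\end{proof}

Next we bound the error in the values of the model. For a failure probability $\delta\in(0,1)$, put
\[
\Lambda=\log\frac{4mnK}{\delta},\qquad
\gamma=\begin{cases}
11L\eta^{3/2}\sqrt\Lambda&\text{for the uniform rule},\\
21L\eta^2\Lambda&\text{for the pessimistic rule}.
\end{cases}
\]

\begin{proposition}\label{prop:model}
Suppose that Assumptions \ref{a1} and \ref{a2} hold. With probability at least $1-\delta$,
\begin{equation}\label{eq:model}
s_i(x)-\tilde s_i(x)\le\gamma(h+\|x\|)^2\qquad\text{for all } i\in[m] \text{ and } \|x\|\le R .
\end{equation}
For the uniform rule, the left side may be replaced by its absolute value.
\end{proposition}

\begin{proof}
Fix $i$ and $j$ and drop them from the notation. Let $E(t)=\int_0^t(g-\tilde g)$ and $w_l=w(t_l)$. We treat $t\in[t_k,t_{k+1}]$ with $0\le k<K$. Negative $t$ are handled by replacing $g(t)$ with $-g(-t)$, which preserves both rules.

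Between consecutive knots, $\tilde g$ has the same integral as the step function that equals $g(\tau_l)$ on $I_l$. Hence
\[
E(t)=\sum_{l=1}^{k-1}\xi_l+e(t),\qquad \xi_l=\int_{I_l}g-|I_l|\,g(\tau_l).
\]
Here $e(t)$ collects the contributions of $[0,t_1/2]$, of $I_k\cap[0,t_k]$ and of $[t_k,t]$; only the last is present if $k=0$. By Propositions \ref{prop:grid} and \ref{prop:split}, and since $|I_l|\le w_l$, their absolute values are at most $\frac34Lw(t)^2$, $\frac32Lw(t)^2$ and $6Lw(t)^2$. Thus $|e(t)|\le9Lw(t)^2$. The $\xi_l$ are independent, and $\xi_l$ ranges over an interval that contains zero and has length at most $3Lw_l^2$.

For the uniform rule, $\E\xi_l=0$, and
\[
\sum_{l=1}^{k-1}w_l^4\le\frac{w_k^4}{(1+\eta)^4-1}\le\frac{w_k^4}{4\eta}.
\]
By Hoeffding's inequality, $|\sum_{l=1}^{k-1}\xi_l|\le2Lw_k^2\sqrt{\Lambda/\eta}$ except with probability $2e^{-\Lambda}$. In that case
\[
|E(t)|\le11Lw(t)^2\sqrt{\Lambda/\eta}=\gamma(\vartheta+t)^2 .
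\]

For the pessimistic rule, $\xi_l=\min\{Z,Z'\}$, where $Z$ and $Z'$ are independent copies of the centered error of the uniform rule. They satisfy $|Z|,|Z'|\le\beta:=3Lw_k^2$. Using Jensen's inequality for the first bound,
\[
\E\xi_l=-\tfrac12\E|Z-Z'|\le-\tfrac12\E|Z|,\qquad
\E\xi_l^2\le2\E Z^2\le2\beta\,\E|Z| .
\]
Since $e^z\le1+z+z^2$ for $|z|\le1$, we get
\[
\E\exp\Big(\frac{\xi_l}{4\beta}\Big)\le1-\frac{\E|Z|}{8\beta}+\frac{\E|Z|}{8\beta}=1 .
\]
By Markov's inequality, $\sum_{l=1}^{k-1}\xi_l\le4\beta\Lambda$ except with probability $e^{-\Lambda}$. In that case
\[
E(t)\le21L\Lambda w(t)^2=\gamma(\vartheta+t)^2 .
\]

A union bound over $i$, $j$, $k$ and the sign of $t$ costs at most $4mnKe^{-\Lambda}=\delta$. Summing over $j$ with $t=x_j$ proves the claim.
\end{proof}

From now on assume $N_L\ge1$, and let $\eta$ be the largest power of $1/2$ such that
\begin{equation}\label{eq:eta}
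\eta\le\frac1{100\sqrt{N_L}},\qquad \ell\eta R\le\frac\eps{256},\qquad \gamma R\le\frac\eps{32}.
\end{equation}
The next proposition shows that descent on the model decreases every true objective in proportion to the distance travelled.

\begin{proposition}\label{prop:descent}
Suppose that Assumptions \ref{a1}--\ref{a3} and \eqref{eq:model} hold, and that $x^0$ is not $\eps$-Pareto critical. Put $F_i=\tilde s_i+r_i$. Then Algorithm \ref{alg} reaches Step 8 with $1\le k\le R/h$ and
\[
\|\nabla F_\lambda(x^k)\|\le\frac{5\eps}8,\qquad f_i(x^k)\le-\frac{\eps kh}{8},\quad i\in[m].
\]
\end{proposition}

\begin{proof}
Every iterate satisfies $\|x^k\|\le kh\le R$. In Step 5 we have $b_i=\nabla r_i(z)$, where $z=a=0$ before the first refresh and $z=a^-$ afterwards. Proposition \ref{prop:grid} gives $\|z-a\|\le4\eta R$. By Proposition \ref{prop:split}, the test in Step 4 and \eqref{eq:eta},
\begin{equation}\label{eq:graderr}
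\|v_i-\nabla F_i(x^k)\|\le2\ell\big(\|x^k-a\|+4\eta R\big)\le\frac\eps8 .
\end{equation}

The gradient of $F_i$ is $11L$-Lipschitz. Whenever a step is taken, \eqref{eq:proj} and \eqref{eq:graderr} yield
\[
F_i(x^{k+1})-F_i(x^k)\le-h\Big(\frac\eps2-\frac\eps8\Big)+\frac{11L}2h^2=-\frac{\eps h}4 .
\]
We have $F_i(0)=0$ and $f_i=F_i+s_i-\tilde s_i$. Therefore every iterate with $k\ge1$ satisfies
\[
f_i(x^k)\le-\frac{\eps kh}4+\gamma(h+kh)^2\le-\frac{\eps kh}4+4\gamma Rkh\le-\frac{\eps kh}8 .
\]

Assumption \ref{a3} now gives $kh\le8\Delta/\eps$. Since $h\le\Delta/\eps$, Step 6 never reports failure, and Step 8 is reached. At $k=0$ we have $v_i=\nabla f_i(0)$ and $\|d^0\|>\eps$, so at least one step is taken. The gradient bound follows from the test in Step 5 and \eqref{eq:graderr}.
\end{proof}

The point $x^k$ need not be $\eps$-Pareto critical, because $\nabla\tilde s_i$ may be far from $\nabla s_i$. The last two steps remove this error.

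\begin{proposition}\label{prop:repair}
Under the hypotheses of Proposition \ref{prop:descent}, the output satisfies $\|\nabla f_\lambda(\hat x)\|\le\eps$ and $\hat x\in\mathcal L$.
\end{proposition}

\begin{proof}
Write $x=x^k$ and $\varrho=4\eta kh\le4\eta R$. By Proposition \ref{prop:grid}, all the points $y^\nu$ and $\hat x$ are within $\varrho$ of $x$. In particular $\|x^+-x^-\|\le2\varrho$. Define
\[
\omega_j=\max_\nu|\partial_jr_\lambda(y^\nu)-\partial_jr_\lambda(x)| .
\]
We bound each $\omega_j$ by a sum of absolute increments and then apply the triangle inequality in $\R^n$. This gives
\[
\|\omega\|\le\|\nabla r_\lambda(y^0)-\nabla r_\lambda(x)\|+\sum_{\nu<B}\|\nabla r_\lambda(y^{\nu+1})-\nabla r_\lambda(y^\nu)\|\le6\ell\varrho .
\]

Fix $j$. Because the nodes do not depend on $i$, the number $\tilde g_{\lambda j}(x_j)$ is a convex combination of $g_{\lambda j}(x_j^-)$ and $g_{\lambda j}(x_j^+)$. By the intermediate value theorem, $g_{\lambda j}$ takes this value in $[x_j^-,x_j^+]$. Hence some $\nu$ satisfies
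\[
|g_{\lambda j}(y_j^\nu)-\tilde g_{\lambda j}(x_j)|\le e_j:=\frac{3L(x_j^+-x_j^-)}{2B}.
\]
For this $\nu$ we have $|\partial_jf_\lambda(y^\nu)|\le|\partial_jF_\lambda(x)|+e_j+\omega_j$. The same bound holds for the minimizing index $\nu_j$, and so
\[
|g_{\lambda j}(\hat x_j)+\partial_jr_\lambda(x)|\le|\partial_jF_\lambda(x)|+e_j+2\omega_j .
\]
Take Euclidean norms and use $\|\nabla r_\lambda(\hat x)-\nabla r_\lambda(x)\|\le2\ell\varrho$. By the choice of $B$ and \eqref{eq:eta},
\[
\|\nabla f_\lambda(\hat x)\|\le\frac{5\eps}8+\frac{3L\varrho}B+14\ell\varrho\le\frac{5\eps}8+\frac\eps8+\frac\eps4=\eps .
\]

Since $x\in\mathcal L$, Lemma \ref{lem:basic}(i) gives $\|\nabla f_i(x)\|\le\sqrt{2L\Delta}$. Therefore
\[
f_i(\hat x)\le f_i(x)+\sqrt{2L\Delta}\,\varrho+\frac L2\varrho^2
\le\eps kh\Big(-\frac18+4\eta\sqrt{2N_L}+72\eta^2N_L\Big)<0,
\]
where the last inequality uses the first condition in \eqref{eq:eta}.
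\end{proof}

We can now state the main upper bounds.

\begin{theorem}\label{thm:main}
Suppose that Assumptions \ref{a1}--\ref{a3} hold and $N_L\ge1$. Let $\delta\in(0,1)$ and $\Lambda_0=\log(4mnN_L/\delta)$.
\begin{itemize}
\item[(a)] With the uniform rule, Algorithm \ref{alg} evaluates
\[
O\Big(\frac{\ell\Delta}{\eps^2}\,\Lambda_0+\Big(\frac{L\Delta}{\eps^2}\Big)^{2/3}\Lambda_0^{4/3}\Big)
\]
Jacobians. With probability at least $1-\delta$, it returns an $\eps$-Pareto critical point in $\mathcal L$.
\item[(b)] Fix any $\mu\in\mathcal S_m$. Applied to the single objective $f_\mu$ with the pessimistic rule, Algorithm \ref{alg} evaluates
\[
O\Big(\frac{\ell\Delta}{\eps^2}\,\Lambda_0+\frac{\sqrt{L\Delta}}{\eps}\,\Lambda_0^{3/2}\Big)
\]
Jacobians. With probability at least $1-\delta$, it returns an $\eps$-Pareto critical point $\hat x$ of \eqref{MOP} with $f_\mu(\hat x)\le f_\mu(x^0)$.
\end{itemize}
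The implied constants are absolute.
\end{theorem}

\begin{proof}
The function $f_\mu$ satisfies Assumptions \ref{a1}--\ref{a3} with the same constants. In both cases, correctness follows from Propositions \ref{prop:model}--\ref{prop:repair}.

Between two refreshes, the iterates travel more than $\eps/(32\ell)$. The number of Jacobians is therefore at most
\[
4K+1+\frac{32\ell R}{\eps}+B+1=O\big(K+N_\ell+N_L^{1/2}\big).
\]
Since $R/h=396N_L$, the bound \eqref{eq:K} gives $K=O(\Lambda_0/\eta)$ and $\Lambda=O(\Lambda_0+\log(1/\eta))$. The second condition in \eqref{eq:eta} asks that $\eta N_\ell$ be smaller than an absolute constant. The third asks the same of $N_L\eta^{3/2}\sqrt\Lambda$ in case (a), and of $N_L\eta^2\Lambda$ in case (b). As $N_\ell\le N_L$, we obtain
\[
\eta^{-1}=O\big(N_\ell+N_L^{2/3}\Lambda_0^{1/3}\big)\ \text{ in (a)},\qquad
\eta^{-1}=O\big(N_\ell+(N_L\Lambda_0)^{1/2}\big)\ \text{ in (b)}.
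\]
Substitution completes the proof.
\end{proof}

\begin{remark}
The constant $\ell$ need not be known. Start from the guess at which the two terms of the bound agree, and double it after each unsuccessful run, never exceeding $L$. Each output can be tested directly, using function values for the level condition. The first guess that is at least $\ell$ succeeds with probability at least $1-\delta$, and the total cost up to that run has the order stated in Theorem \ref{thm:main}.
\end{remark}

When $\ell=0$, the same model also gives global information.

\begin{theorem}\label{thm:front}
Suppose that the objectives are separable and Assumption \ref{a1} holds. Let $\mathcal B=\{x:\|x-x^0\|\le D\}$ and $Y=LD^2/\zeta\ge1$. One nonadaptive batch of
\[
O\big(Y^{2/3}\log^{4/3}(4mnY/\delta)\big)
\]
Jacobians determines a set that is a $\zeta$-front of $\mathcal B$ with probability at least $1-\delta$.
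\end{theorem}

\begin{proof}
Here $f_i=s_i$. Use the uniform rule with $h=R=D$, and take the largest power $\eta$ of $1/2$ with $4\gamma D^2\le\zeta/2$. Then $\eta^{-1}=O(Y^{2/3}\log^{1/3}(4mnY/\delta))$, and \eqref{eq:K} gives the count. By Proposition \ref{prop:model}, with probability at least $1-\delta$ we have $|f_i-\tilde s_i|\le\zeta/2$ on $\mathcal B$ for all $i$.

Let $\mathcal P$ be the set of Pareto optimal points of $\tilde s=(\tilde s_1,\dots,\tilde s_m)$ on $\mathcal B$. If $x,y\in\mathcal B$ and $f_i(x)<f_i(y)-\zeta$ for all $i$, then $\tilde s_i(x)<\tilde s_i(y)$ for all $i$. So every point of $\mathcal P$ is $\zeta$-optimal. Given $x\in\mathcal B$, let $y$ minimize $\sum_i\tilde s_i$ over $\{y\in\mathcal B:\tilde s(y)\le\tilde s(x)\}$. Then $y\in\mathcal P$ and $f(y)\le f(x)+\zeta\one$.
\end{proof}

Theorem \ref{thm:front} counts evaluations only. It makes no claim about the arithmetic needed to compute $\mathcal P$ from the model.

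\section{Lower Complexity Bounds}\label{sec:low}

In this section $c,C>0$ are absolute constants. A method \emph{solves} a task on a class of problems if it succeeds with probability at least $1/2$ on every problem in the class. The hard instances are random, so we may fix the random seed and treat the method as deterministic. Repeating an objective, or adding variables on which nothing depends, extends each instance to larger $m$ and $n$.

We also use scaling. Suppose that an instance $\phi$ has Lipschitz constant $L_0$, gap $\Delta_0$ and tolerance $\eps_0$. Put $\alpha=\eps/\eps_0$ and $\beta=\alpha L_0/L$. Then $\alpha\beta\,\phi(x/\beta)$ has Lipschitz constant $L$ and tolerance $\eps$. Its gap is at most $\Delta$ if
\begin{equation}\label{eq:scale}
L_0\Delta_0/\eps_0^2\le N_L .
\end{equation}
The same holds in the maximum norm with $\ell$ and $N_\ell$.

All instances are built from the function $\chi$ that equals $0$ for $t\le0$, equals $3t^2-2t^3$ on $[0,1]$, and equals $1$ for $t\ge1$. It satisfies $0\le\chi'\le3/2$, and $\chi'$ is $6$-Lipschitz.

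\begin{theorem}\label{thm:low1}
Let $m\ge1$, $N_L\ge C$ and $n\ge CN_L\log N_L$. Every first-order method that solves the task of finding an $\eps$-Pareto critical point under Assumptions \ref{a1}--\ref{a3} has budget
\[
T\ge c\Big(\frac{\ell\Delta}{\eps^2}+\frac{\sqrt{L\Delta}}{\eps}\Big).
\]
\end{theorem}

\begin{proof}
We take $m=1$ and prove the two terms separately.

\emph{The term $N_L^{1/2}$.} Let $M\ge16$ and $n=M^2$. For $b\in[M]$, let $\phi_b$ be the $M$-periodic extension of
\[
\phi_b(t)=\chi(t-b+1)-t/M,\qquad 0\le t\le M .
\]
Draw $(b_1,\dots,b_n)$ uniformly from $[M]^n$ and put $\phi(x)=\sum_j\phi_{b_j}(x_j)$. This function is separable, with $L_0=6$ and $\Delta_0=n$. Take $\eps_0=\sqrt{n/2}/M$. Then \eqref{eq:scale} holds for $M=\lfloor\sqrt{N_L/12}\rfloor$.

Define $\iota(t)\in[M]$ by $(t\bmod M)\in[\iota(t)-1,\iota(t))$. Say that $x$ \emph{hits} $j$ if $\iota(x_j)=b_j$. If $x$ does not hit $j$, then $\partial_j\phi(x)=-1/M$. A successful output therefore hits at least $n/2$ coordinates. Moreover, the value and gradient at $x$ are determined by $x$, the set of coordinates that it hits, and the count $\#\{j:b_j<\iota(x_j)\}$.

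We encode each vector $(b_j)$ on which the method succeeds. Record the $T$ counts, and the set $S$ of coordinates hit by a query or by the output. For $j\in S$, record which of these $T+1$ points hits $j$ first. For $j\notin S$, record $b_j$. From this record the run can be replayed, and for $j\in S$ the entry $b_j$ is recovered at its first hit. The encoding is thus injective, and $|S|\ge n/2$. If $T+1\le M/16$, the probability of success is at most
\[
(n+1)^T\,2^n\Big(\frac{T+1}M\Big)^{n/2}\le(M^2+1)^M2^{-M^2}<\frac12 .
\]

\emph{The term $N_\ell$.} We may assume $N_\ell\ge N_L^{1/2}$, so that $N_\ell$ is large. Take $M$ blocks of $k=\lceil32\log(4M^2)\rceil$ variables $x_{tj}$, and independent uniform signs $\sigma_{tj}$. Put $\psi(\rho)=\chi(4\rho-1)$, $\rho_0=1$ and
\[
\rho_t(x)=\frac1k\sum_{j=1}^k\sigma_{tj}\tanh x_{tj},\qquad
\phi(x)=\frac12\|x\|^2-5k\sum_{t=1}^M\psi(\rho_{t-1})(1+\rho_t).
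\]
With $y_{tj}=\sigma_{tj}x_{tj}$, we have
\[
\sigma_{tj}\,\partial_{tj}\phi=y_{tj}-5A_t\operatorname{sech}^2y_{tj},\qquad
A_t=\psi(\rho_{t-1})+\psi'(\rho_t)(1+\rho_{t+1}),
\]
where the second term of $A_t$ is omitted for $t=M$. Each $\rho_t$ lies in $[-1,1]$ and is $1$-Lipschitz in the maximum norm. The functions $\psi$, $\psi'$ and $\operatorname{sech}^2$ are bounded and Lipschitz. Hence $\nabla\phi$ is $C_0$-Lipschitz in the maximum norm for an absolute constant $C_0$. The gap is at most $\Delta_0=10kM$.

Suppose that $\rho_M(x)<1/2$, and let $t$ be the first index with $\rho_t(x)<1/2$. Then $A_t\ge1$. Since $\tanh1>3/4$, more than $k/7$ indices $j$ have $y_{tj}\le1$. Since $5\operatorname{sech}^21>2$, each of them has $\sigma_{tj}\partial_{tj}\phi\le-1$. Thus $\|\nabla\phi(x)\|>\eps_0:=\sqrt{k/7}$. Take $M=\lfloor N_\ell/(70C_0)\rfloor$. After scaling, Assumptions \ref{a1}--\ref{a3} hold with $p_1=0$, by Lemma \ref{lem:basic}(ii) and $\ell\le L$.

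Consider a method with queries $z^1,\dots,z^{M-1}$ and output $z^M$. Modify its run by answering the $u$th query with the function in which the sum over $t$ stops at $t=u$. In the modified run, $z^u$ is independent of the signs of the blocks $t\ge u$. Hoeffding's inequality gives
\[
\mathbb P\big(\rho_t(z^u)\ge1/4\big)\le e^{-k/32},\qquad t\ge u .
\]
With probability at least $3/4$, none of these events occurs. Each truncated function then agrees with $\phi$ near its query point, so the modified run is the true run. Its output has $\rho_M<1/4$ and fails. Hence $T\ge M$.
\end{proof}

The next result shows that the term $N_L^{2/3}$ in Theorem \ref{thm:main}(a) is necessary without function values. For $\sigma\in\{-1,1\}^M$, define the smoothed random walk
\[
W_\sigma(t)=\sum_{l=1}^M\sigma_l\,\chi(t-l+1).
\]
It satisfies $|W_\sigma'|\le3/2$, and $W_\sigma'$ is $6$-Lipschitz.

\begin{theorem}\label{thm:low2}
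Let $m,n\ge2$ and $N_L\ge C$. Every gradient-only method that solves the task of finding an $\eps$-Pareto critical point in $\mathcal L$, for separable objectives under Assumptions \ref{a1} and \ref{a3}, has budget $T\ge c(L\Delta/\eps^2)^{2/3}$.
\end{theorem}

\begin{proof}
Let $M\ge100$ and $\kappa=1/(40\sqrt M)$, and draw $\sigma$ uniformly. Put
\[
U(t)=\int_0^t\big(1-\chi(u-M)\big)\,du,\qquad
V(t)=3\int_0^t\big(1-\chi(|u|-2\sqrt M)\big)\,du .
\]
The two objectives are
\[
\phi_{\pm}(x_1,x_2)=-\kappa U(x_1)\pm\big(W_\sigma(x_1)-V(x_2)\big).
\]
They are separable, vanish at the origin and have $L_0=7$. Also $\kappa U\le\sqrt M/20$ and $|V|\le6\sqrt M+3$. By Kolmogorov's inequality, the event $\mathcal E=\{\max_t|W_\sigma(t)|\le3\sqrt M\}$ has probability at least $8/9$. On $\mathcal E$, both gaps are at most $\Delta_0=10\sqrt M$. Take $\eps_0=\kappa/2$. Then $L_0\Delta_0/\eps_0^2$ is a constant multiple of $M^{3/2}$, so \eqref{eq:scale} permits $M$ of order $N_L^{2/3}$.

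Suppose that $\mathcal E$ holds and $x$ is a successful output. Membership in $\mathcal L$ gives
\begin{equation}\label{eq:track}
|W_\sigma(x_1)-V(x_2)|\le\kappa U(x_1)\le\sqrt M/20 .
\end{equation}
Hence $|V(x_2)|<6\sqrt M$, which implies $V'(x_2)=3$. Criticality gives $\theta\in[-1,1]$ with
\[
\big\|\big(-\kappa U'(x_1)+\theta W_\sigma'(x_1),\ -3\theta\big)\big\|\le\kappa/2 .
\]
So $|\theta|\le\kappa/6$ and $U'(x_1)\le3/4$, which forces $x_1>M$. By \eqref{eq:track}, the number $V(x_2)$ approximates $\sum_l\sigma_l$ within $\sqrt M/20$. A method that solves the task achieves this with probability at least $4/9$.

On the other hand, each Jacobian is determined by at most one sign, which we reveal to the method. If $T\le M/2$, at least $M/2$ signs remain independent and uniform given the run. Their sum takes any one value with probability at most $\sqrt{2/M}$, and its values are spaced by $2$. The approximation therefore holds with probability at most
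\[
\Big(\frac{\sqrt M}{20}+1\Big)\sqrt{\frac2M}<\frac14 .
\]
This contradiction gives $T>M/2$.
\end{proof}

\begin{remark}
Theorems \ref{thm:low1} and \ref{thm:low2} together match Theorem \ref{thm:main}(a), up to logarithms, for gradient-only methods with $m\ge2$ in high dimension. If $\eps^2\le\ell^3\Delta/L^2$, then $N_\ell\ge N_L^{2/3}$, and Theorem \ref{thm:low1} alone gives the match for all first-order methods. Without function values, randomization is essential: by \cite{CBS}, deterministic gradient-only methods need $\Omega(N_L)$ evaluations already for $m=n=1$.
\end{remark}

For global accuracy, the exponent $2/3$ persists even with function values.

\begin{theorem}\label{thm:low3}
Let $m\ge1$, $Y=LD^2/\zeta\ge C$ and $n\ge Y^{4/3}$. Every first-order method that solves the task of finding one $\zeta$-optimal point in $\{x:\|x\|\le D\}$, for separable objectives under Assumption \ref{a1}, has budget $T\ge cY^{2/3}/\log Y$.
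\end{theorem}

\begin{proof}
Take $m=1$, $n=M^2$ and $\phi(x)=\sum_jW_{\sigma_j}(x_j)$, with independent uniform $\sigma_j\in\{-1,1\}^M$. Let $D_0=M\sqrt n$ and $\zeta_0=n\sqrt M/20$. Then $6D_0^2/\zeta_0=120M^{3/2}$. Scaling the variables and the values therefore permits $M=\lfloor(Y/120)^{2/3}\rfloor$.

The ball contains $[0,M]^n$, so $\min\phi\le\sum_j\min\{0,W_{\sigma_j}(M)\}$. By Khintchine's inequality, $\E|W_{\sigma_j}(M)|\ge\sqrt{M/2}$. The last sum thus has mean at most $-0.35n\sqrt M$, and its variance is at most $nM$. By Chebyshev's inequality, $\min\phi\le-0.3n\sqrt M$ except with probability $400/n$.

Clip the output to $[0,M]^n$ and round it down to $z\in\{0,\dots,M\}^n$. This changes $\phi$ by at most $n$. For $M\ge400$, outside the exceptional event, success implies
\begin{equation}\label{eq:deep}
\phi(z)=\sum_j\sum_{l\le z_j}\sigma_{jl}\le-n\sqrt M/5 .
\end{equation}

At each query $x$, expose every sign $\sigma_{jl}$ with $x_j\in[l-1,l)$. The answer is determined by the exposed signs and by one integer in $[-nM,nM]$, namely the sum of the $\sigma_{jl}$ with $l\le x_j$. Fix a sequence of $T$ such integers and run the method with them in place of the true ones, extending it arbitrarily to inconsistent answers. This run depends only on the exposed signs.

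Split the sum in \eqref{eq:deep} into its exposed and unexposed parts. One of them must be at most $-n\sqrt M/10$. For each fixed $z$, the exposed part is the final value of a martingale with at most $nT$ increments in $[-1,1]$. Given the run, the unexposed part is a sum of at most $nM$ independent uniform signs. Apply Azuma's inequality with a union bound over $z$ to the first part, and Hoeffding's inequality to the second. In this run, \eqref{eq:deep} has probability at most
\[
(M+1)^ne^{-nM/(200T)}+e^{-n/200}.
\]
If $T\le M/(400\log(M+1))$, this is at most $2e^{-n/200}$.

The true run coincides with one of $(2nM+1)^T=e^{O(M)}$ such runs. The probability of success is therefore at most $400/M^2+2e^{O(M)-M^2/200}$, which is below $1/2$ for large $M$.
\end{proof}

\section{Conclusion and Future Work}\label{sec:con}

We have quantified the value of diagonal curvature for nonconvex objectives that are separable up to a coupling term with $\ell$-Lipschitz gradient in the maximum norm. Without knowing the splitting, the RDS method replaces $L$ by $\ell$ in the term of order $\eps^{-2}$, at the cost of a logarithmic factor. The separable curvature enters at order $\eps^{-1}$ for Pareto criticality, and at order $\eps^{-4/3}$ when no objective may end above its initial value. In high dimension, the first bound is optimal up to logarithms among all randomized first-order methods. For $m\ge2$, the second is optimal in the same sense among gradient-only methods.

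One case is not settled. Suppose that $m\ge2$, the output must lie in $\mathcal L$, function values are available, and $N_\ell$ is much smaller than $N_L^{2/3}$. Our results then place the complexity only between $N_\ell+N_L^{1/2}$ and $N_L^{2/3}$, up to logarithms.

Two other questions concern the scope of the method. Our analysis does not cover couplings that are small only in the Euclidean norm, or large diagonal Hessian entries that vary with the other coordinates. Also, RDS stores a batch of Jacobians, whereas BB-DQN keeps one diagonal matrix. It would be useful to know whether the same evaluation bounds can be reached with $O(mn)$ storage.

\end{document}
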